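# A short convergence proof for the robust SQP method of Burke and Han

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the global convergence theorem of Burke and Han for their sequential quadratic programming method, and of its three corollaries on cluster points. A single inequality, obtained by testing the subproblem with one convex combination, replaces the analysis of its multipliers. The corollaries are proved for arbitrary continuously differentiable data. The theorem assumes that the derivatives are bounded on the iterates. Its assertion that the search directions and Lagrangian gradients tend to zero also uses uniform continuity of the derivatives along rejected trial steps, as the original proof does. An example shows that the printed hypothesis, uniform continuity on the closed convex hull of the iterates, is not enough for these two limits. Every other assertion is proved under the printed hypotheses or weaker ones.

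*Key words:* Sequential quadratic programming, global convergence, exact penalty functions.

## 1. Introduction

This paper gives a short proof of the convergence theory for the sequential quadratic programming (SQP) method of Burke and Han [3]. The method applies to the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le 0,\ h(x)=0. \tag{1.1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^{m_1}$ and $h:\mathbb R^n\to\mathbb R^{m_2}$ are continuously differentiable. The program need not be feasible.

The classical SQP step does not exist when the linearized constraints are inconsistent. Burke and Han shift these constraints by a residual of least norm, bound the step, and perform a line search on an exact penalty function (see [1] for a variant). Their main result [3, Theorem 6.1] describes the iteration according to whether the penalty parameter remains bounded. Its consequences [3, Corollaries 6.1–6.3] identify cluster points as Kuhn–Tucker points, Fritz John points, or infeasible stationary points of the constraint violation.

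The analysis in [3] is built on the multipliers of the subproblem. They are shown to exist, and the penalty parameter is estimated in terms of them. They are then bounded near regular feasible points by means of Robinson's stability theorem [11], a normalization argument and Motzkin's theorem. The analysis also uses the continuity of an optimal value function and subdifferential results from [2]. Multiplier bounds remain central in later work on related methods. Facchinei, Kungurtsev, Lampariello and Scutari [7] combine them with continuity theorems from parametric optimization. Oztoprak and Byrd [8] take such a bound as their regularity condition.

Our proof uses none of these steps. Near a feasible point satisfying the Mangasarian–Fromovitz condition, we show directly that the solution $d$ of the subproblem satisfies

$$(\nabla f(x)+Hd)^{\mathrm T}(d-w)\le\kappa\,\ell(x,w)\quad\text{for all small } w, \tag{1.2}$$

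where $H$ is the model Hessian and $\ell(x,w)$ is the violation of the linearized constraints at $w$. Setting $w=0$ bounds the penalty parameter. Letting $d\to0$ gives the Kuhn–Tucker conditions. Beyond calculus and elementary convexity, the only result we quote is Farkas' lemma.

Several ingredients are known. The convex combination behind (1.2) is the device used in Robinson's error bound [10], and the passage from an error bound to an exact penalty is classical [6, Proposition 2.4.3]. A close relative of (1.2) is [8, Lemma 3.12], which is derived there from the assumed multiplier bound. Primal arguments of a similar spirit are used to control penalty parameters in other methods, for example in [4]. Our line search lemma is the usual Armijo argument, as in [3], applied to an arbitrary subsequence. The main simplification is that (1.2) has a proof of a few lines and settles both of the cases that require a constraint qualification.

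One hypothesis of [3, Theorem 6.1] needs a correction. The derivatives are assumed there to be bounded on the iterates and uniformly continuous on their closed convex hull. The proof, however, uses uniform continuity on the segments leading to rejected trial points, and these may leave the hull. We place the continuity assumption on those segments. It holds automatically for bounded iterates, and it follows from the printed one when the trial points lie in the hull. (The assumptions in [9] also cover the trial points.) Some change is unavoidable, because the theorem as printed has a counterexample.

Sections 2 and 3 describe the subproblems and the algorithm. Inequality (1.2) is proved in Section 4, and the convergence results in Section 5. Section 6, on which the preceding proofs do not depend, gives the counterexample and shows what the printed hypothesis does imply.

We use the following notation and terminology.

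- The spaces $\mathbb R^n$ and $\mathbb R^{m_1+m_2}$ carry arbitrary norms, and $B$ is the closed unit ball of $\mathbb R^n$.
- $c:=(g,h)$ and $K:=\mathbb R^{m_1}_-\times\{0\}$, so $x$ is feasible when $c(x)\in K$.
- $\ell(x,d):=\operatorname{dist}(c(x)+c'(x)d\mid K)$, $\phi(x):=\ell(x,0)$ and $P_\alpha:=f+\alpha\phi$. The distance to $K$ is convex and 1-Lipschitz. Hence $\ell$ is continuous, and convex in $d$.
- A point $x$ is *stationary for $\phi$* if $0$ lies in the Clarke subdifferential of $\phi$ at $x$. By definition, this means that $\limsup_{y\to x,\,t\downarrow0}(\phi(y+tw)-\phi(y))/t\ge0$ for all $w$.
- $L(x,u,v):=f(x)+u^{\mathrm T}g(x)+v^{\mathrm T}h(x)$. A feasible $x$ is a *Kuhn–Tucker point* if $\nabla_xL(x,u,v)=0$ and $u^{\mathrm T}g(x)=0$ for some $u\ge0$ and some $v$.
- A feasible $x$ satisfies the *Mangasarian–Fromovitz constraint qualification* (MFCQ) if $h'(x)$ has full row rank and there is a $z$ with $h'(x)z=0$ and $\nabla g_j(x)^{\mathrm T}z<0$ whenever $g_j(x)=0$. As in [3], a feasible point at which the MFCQ fails is a *Fritz John point*.
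- *Farkas' lemma* states that if $a^{\mathrm T}w\ge0$ whenever $G_1w\le0$ and $G_2w=0$, then $a+G_1^{\mathrm T}u+G_2^{\mathrm T}v=0$ for some $u\ge0$ and some $v$.

## 2. The subproblems

For $\sigma>0$ put

$$\Delta(x,\sigma):=\min_{\|w\|\le\sigma}\ell(x,w)-\phi(x)\le0 .$$

A *residual* for $(x,\sigma)$ is a vector $r$ such that $\|r\|=\phi(x)+\Delta(x,\sigma)$ and $c(x)+c'(x)\bar d\in r+K$ for some $\bar d\in\sigma B$. When $\Delta(x,\sigma)=0$, we require this to hold with $\bar d=0$. To obtain a residual, take a minimizer $\bar d$ and subtract from $c(x)+c'(x)\bar d$ a nearest point of $K$.

Given a residual $r$, a radius $\beta>\sigma$ and a symmetric positive definite matrix $H$, the subproblem is

$$\min_{d\in D}\ \nabla f(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}Hd,\qquad D:=\{d\in\beta B:\ c(x)+c'(x)d\in r+K\}. \tag{2.1}$$

The set $D$ is compact and convex and contains $\bar d$, so (2.1) has a unique solution $d$. Differentiating the objective along segments in $D$ gives

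$$(\nabla f(x)+Hd)^{\mathrm T}(d-w)\le0\quad\text{for all }w\in D. \tag{2.2}$$

Since $d\in D$, we have $\ell(x,d)\le\|r\|$, and therefore

$$|\Delta(x,\sigma)|\le\phi(x)-\ell(x,d)\le\|c'(x)d\|. \tag{2.3}$$

Stationary points will be recognized by the following two tests.

**Lemma 2.1.** *Let $\sigma>0$.*

(1) *If $x_i\to x$, $\sigma_i\ge\sigma$ and $\Delta(x_i,\sigma_i)\to0$, then $x$ is stationary for $\phi$.*

(2) *If $x$ is feasible and $\nabla f(x)^{\mathrm T}w\ge0$ for all $w\in\sigma B$ with $\ell(x,w)=0$, then $x$ is a Kuhn–Tucker point.*

**Proof.** (1) For $w\in\sigma B$ we have $\ell(x_i,w)\ge\phi(x_i)+\Delta(x_i,\sigma_i)$, and so $\ell(x,w)\ge\phi(x)$. Hence, for any $w\in\mathbb R^n$,

$$\phi(x+tw)=\ell(x,tw)+o(t)\ge\phi(x)+o(t)\quad\text{as }t\downarrow0 .$$

(2) Suppose that $h'(x)w=0$ and that $\nabla g_j(x)^{\mathrm T}w\le0$ whenever $g_j(x)=0$. Then $\ell(x,tw)=0$ for small $t>0$, so $\nabla f(x)^{\mathrm T}w\ge0$. Now apply Farkas' lemma. □

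## 3. The model algorithm

We restate the algorithm of [3, Section 4], whose step length rule is due to Calamai and Moré [5].

Fix $0<\sigma_l<\sigma_r<\bar\beta$, $\gamma_1>0$, $0<\gamma_2<1$, $0<\mu_1\le\mu_2<1$, and a compact set $\mathscr H$ of symmetric positive definite matrices. Start from any $x_0$ and $\alpha_0>0$. Iteration $i$ consists of four steps.

(1) Choose $H_i\in\mathscr H$, $\sigma_i\in[\sigma_l,\sigma_r]$, $\beta_i\in(\sigma_i,\bar\beta]$ and a residual $r_i$ for $(x_i,\sigma_i)$.

(2) Let $d_i$ solve (2.1) for these data, with constraint set $D_i$. Write $\Delta_i:=\Delta(x_i,\sigma_i)$ and $a_i:=\nabla f(x_i)+H_id_i$. Stop if $d_i=0$.

(3) If

$$\alpha_i|\Delta_i|<a_i^{\mathrm T}d_i, \tag{3.1}$$

set $\alpha_{i+1}:=\max\{a_i^{\mathrm T}d_i/|\Delta_i|,\,2\alpha_i\}$. Otherwise set $\alpha_{i+1}:=\alpha_i$. Write $\pi_i:=\alpha_{i+1}|\Delta_i|-\nabla f(x_i)^{\mathrm T}d_i$.

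(4) Set $x_{i+1}:=x_i+\lambda_id_i$, where

$$P_{\alpha_{i+1}}(x_{i+1})\le P_{\alpha_{i+1}}(x_i)-\mu_1\lambda_i\pi_i, \tag{3.2}$$

and either $\lambda_i\ge\gamma_1$ or some $\bar\lambda_i$ with $0<\bar\lambda_i\le\lambda_i/\gamma_2$ satisfies

$$P_{\alpha_{i+1}}(x_i+\bar\lambda_id_i)>P_{\alpha_{i+1}}(x_i)-\mu_2\bar\lambda_i\pi_i. \tag{3.3}$$

When $\lambda_i<\gamma_1$, we fix such a $\bar\lambda_i$ and call $[x_i,x_i+\bar\lambda_id_i]$ the $i$th *trial segment*. Its length is at most $\gamma_1\bar\beta/\gamma_2$.

Let $S:=\{i:\alpha_i<\alpha_{i+1}\}$, which is the set of indices satisfying (3.1). Each increase at least doubles $\alpha_i$, so in an infinite run either $\alpha_i\uparrow\infty$ or $\alpha_i$ is eventually constant. By compactness, there is a $\nu>0$ such that $d^{\mathrm T}Hd\ge\nu\|d\|^2$ for all $d$ and all $H\in\mathscr H$.

**Lemma 3.1.** *If $d_i\ne0$, then steps (3) and (4) can be carried out, $\pi_i\ge\nu\|d_i\|^2$, and*

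$$P_{\alpha_{i+1}}(x_i+td_i)\le P_{\alpha_{i+1}}(x_i)-t\pi_i+E_i(t)\quad\text{for }0\le t\le1, \tag{3.4}$$

*where*

$$E_i(t):=|f(x_i+td_i)-f(x_i)-t\nabla f(x_i)^{\mathrm T}d_i|+\alpha_{i+1}\|c(x_i+td_i)-c(x_i)-tc'(x_i)d_i\|.$$

**Proof.** If $\Delta_i=0$, then $0\in D_i$ and (2.2) rules out (3.1). Thus step (3) never divides by zero. It ensures that $a_i^{\mathrm T}d_i\le\alpha_{i+1}|\Delta_i|$, that is, $\pi_i\ge d_i^{\mathrm T}H_id_i$.

Convexity and (2.3) give $\ell(x_i,td_i)\le\phi(x_i)-t|\Delta_i|$. This implies (3.4), because the distance to $K$ is 1-Lipschitz. Since $E_i(t)=o(t)$ and $\pi_i>0$, inequality (3.3) fails for all small steps. The first of $\gamma_1,\gamma_1\gamma_2,\gamma_1\gamma_2^2,\dots$ for which it fails is an admissible $\lambda_i$. □

## 4. A bound for the penalty parameter

The next lemma is the only place where the MFCQ is used.

**Lemma 4.1.** *Let $\bar x$ be feasible and satisfy the MFCQ. There are a neighborhood $U$ of $\bar x$ and a constant $\kappa$ such that, whenever $x_i\in U$, we have $|\Delta_i|=\phi(x_i)$ and*

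$$a_i^{\mathrm T}(d_i-w)\le\kappa\,\ell(x_i,w)\quad\text{for all }w\in\sigma_lB. \tag{4.1}$$

*In particular, $\alpha_i<\kappa$ if $x_i\in U$ and $i\in S$.*

**Proof.** Scale the vector $z$ in the MFCQ so that $\|z\|<\sigma_l$ and every component of $g(\bar x)+g'(\bar x)z$ is negative. For $x$ near $\bar x$ and $e=(e_1,e_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, put

$$p(x,e):=z-h'(x)^{\mathrm T}\big(h'(x)h'(x)^{\mathrm T}\big)^{-1}\big(h(x)+h'(x)z+e_2\big),$$

with $p:=z$ if $m_2=0$. Then $h(x)+h'(x)p(x,e)+e_2=0$, and $p(x,e)\to z$ as $(x,e)\to(\bar x,0)$. The strict inequalities for $z$ persist, so there are a compact neighborhood $U$ of $\bar x$ and an $\varepsilon>0$ such that

$$p(x,e)\in\sigma_lB\quad\text{and}\quad c(x)+c'(x)p(x,e)+e\in K\qquad(x\in U,\ \|e\|\le\varepsilon). \tag{4.2}$$

Let $x_i\in U$. Taking $e=0$ shows that $|\Delta_i|=\phi(x_i)$ and $r_i=0$.

Given $w\in\sigma_lB$, put $t:=\ell(x_i,w)/\varepsilon$. By the definition of $\ell$, there is an $e$ with $\|e\|\le\varepsilon$ and

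$$c(x_i)+c'(x_i)w-te\in K.$$

Let $p:=p(x_i,e)$, and add $t$ times the second inclusion in (4.2). The terms in $e$ cancel. Since $K$ is a convex cone, it follows that $(w+tp)/(1+t)\in D_i$. Substituting this point in (2.2) gives

$$a_i^{\mathrm T}(d_i-w)\le t\,a_i^{\mathrm T}(p-d_i).$$

The factor $a_i^{\mathrm T}(p-d_i)$ is at most a constant $C>0$, because $x_i$, $H_i$, $d_i$ and $p$ lie in fixed compact sets. This proves (4.1) with $\kappa:=C/\varepsilon$.

If also $i\in S$, then (3.1) and (4.1) with $w=0$ give $\alpha_i|\Delta_i|<\kappa|\Delta_i|$. Hence $\alpha_i<\kappa$. □

## 5. Convergence

We first treat the line search.

**Lemma 5.1.** *Suppose that the run is infinite, that $\alpha:=\sup_i\alpha_i<\infty$, and that $\inf_iP_\alpha(x_i)>-\infty$. Then $\sum_i\lambda_i\|d_i\|^2<\infty$. Moreover, $d_i\to0$ along any infinite index set $T$ such that $\nabla f$ and $c'$ are uniformly continuous on the union of the trial segments with index in $T$. This condition holds whenever $\{x_i:i\in T\}$ is bounded.*

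**Proof.** Eventually $\alpha_i=\alpha$. Summing (3.2) and using $\pi_i\ge\nu\|d_i\|^2$ gives the first claim.

Suppose that $\|d_i\|\ge\varepsilon>0$ on an infinite subset of $T$. Along this subset $\lambda_i\to0$, so $\bar\lambda_i$ is eventually defined and tends to zero. By (3.3) and (3.4),

$$(1-\mu_2)\nu\varepsilon^2\le(1-\mu_2)\pi_i<E_i(\bar\lambda_i)/\bar\lambda_i .$$

The right side tends to zero by the mean value inequality, uniform continuity and the bound $\|d_i\|\le\bar\beta$. This is a contradiction.

Finally, if $\{x_i:i\in T\}$ is bounded, the corresponding trial segments lie in a compact set, on which $\nabla f$ and $c'$ are uniformly continuous. □

To state the theorem, call $(u_i,v_i)$ a *multiplier* for the $i$th subproblem if $u_i\ge0$ is complementary to the linearized inequalities at $d_i$ and the vector $-\nabla_xL(x_i,u_i,v_i)-H_id_i$ is normal to $\beta_iB$ at $d_i$. The following is [3, Theorem 6.1], with the continuity hypothesis placed on the trial segments.

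**Theorem 5.1.** *Let $\{x_i\}$ be generated by the algorithm, and let $\nabla f$ and $c'$ be bounded on $\{x_i\}$.*

(1) *If $\alpha_i\uparrow\infty$, then $\Delta_i\to0$ along $S$.*

(2) *If $\alpha:=\sup_i\alpha_i<\infty$, and $\nabla f$ and $c'$ are uniformly continuous on the union of the trial segments, then one of the following holds:*

(a) *$\inf_iP_{\bar\alpha}(x_i)=-\infty$ for every $\bar\alpha\in[0,\alpha]$;*

(b) *the algorithm stops at a Kuhn–Tucker point or at an infeasible stationary point of $\phi$;*

(c) *$d_i\to0$, $\Delta_i\to0$, and $\nabla_xL(x_i,u_i,v_i)\to0$ for every choice of multipliers $(u_i,v_i)$.*

**Proof.** (1) The right side of (3.1) is bounded, so $|\Delta_i|=O(1/\alpha_i)$ on $S$.

(2) Suppose that the algorithm stops at $x_i$. Then $d_i=0$, so $\Delta_i=0$ by (2.3). Lemma 2.1(1), applied to a constant sequence, shows that $x_i$ is stationary for $\phi$. If $x_i$ is feasible, then $r_i=0$, and $x_i$ is a Kuhn–Tucker point by (2.2) and Lemma 2.1(2). Thus (b) holds.

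Suppose next that the run is infinite and (a) fails. Since $P_\alpha\ge P_{\bar\alpha}$ for $\bar\alpha\le\alpha$, the values $P_\alpha(x_i)$ are bounded below. Lemma 5.1 gives $d_i\to0$, and (2.3) gives $\Delta_i\to0$. Eventually $\|d_i\|<\sigma_l<\beta_i$. The only normal to $\beta_iB$ at $d_i$ is then zero, so $\nabla_xL(x_i,u_i,v_i)=-H_id_i\to0$. □

**Remarks.** (1) Multipliers exist once $\|d_i\|<\beta_i$, by (2.2) and Farkas' lemma. The last assertion of (c) is therefore not vacuous.

(2) The proof uses only trial segments whose lengths tend to zero. Part (2) therefore also holds if $\nabla f$ and $c'$ are uniformly continuous on $\{x_i\}+\delta B$ for some $\delta>0$.

The next theorem contains [3, Corollaries 6.1–6.3]. It assumes nothing about the derivatives beyond continuity. The last point of a finite run is regarded as its cluster point.

**Theorem 5.2.** *Let $\{x_i\}$ be generated by the algorithm.*

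(1) *If $\alpha_i\uparrow\infty$, then each cluster point of $\{x_i:i\in S\}$ is a Fritz John point or an infeasible stationary point of $\phi$.*

(2) *If $\sup_i\alpha_i<\infty$, then each cluster point of $\{x_i\}$ is stationary for $\phi$, and each feasible one is a Kuhn–Tucker point or a Fritz John point.*

(3) *If $\{x_i\}$ is bounded, then some cluster point is a Kuhn–Tucker point, a Fritz John point or an infeasible stationary point of $\phi$.*

**Proof.** Finite runs were treated in the preceding proof, without use of its hypotheses on the derivatives. So let $x_i\to\bar x$ along an infinite set $T$.

(1) Here $T\subset S$. The right side of (3.1) is bounded on $T$, so $\Delta_i\to0$ along $T$. By Lemma 2.1(1), $\bar x$ is stationary for $\phi$. If $\bar x$ were feasible and satisfied the MFCQ, Lemma 4.1 would give $\alpha_i<\kappa$ for all large $i\in T$, contrary to $\alpha_i\uparrow\infty$.

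(2) Let $\alpha:=\sup_i\alpha_i$. The values $P_\alpha(x_i)$ eventually decrease, and they converge along $T$, so they are bounded below. By Lemma 5.1 and (2.3), $d_i\to0$ and $\Delta_i\to0$ along $T$. Hence $\bar x$ is stationary for $\phi$. If $\bar x$ is feasible and satisfies the MFCQ, passing to the limit in (4.1) gives

$$-\nabla f(\bar x)^{\mathrm T}w\le\kappa\,\ell(\bar x,w)\quad\text{for all }w\in\sigma_lB .$$

By Lemma 2.1(2), $\bar x$ is a Kuhn–Tucker point.

(3) This follows from (1) and (2), since $S$ is infinite when $\alpha_i\uparrow\infty$. □

## 6. An example concerning the continuity hypothesis

In [3, Theorem 6.1], uniform continuity is assumed only on the closed convex hull $\overline{\operatorname{co}}\{x_i\}$. The following run satisfies all the printed hypotheses and has a constant penalty parameter, yet none of (a), (b) and (c) holds.

**Example 6.1.** Let $n=2$, $m_1=0$ and $m_2=1$, with Euclidean norms. Put $t_k:=-2^{-k}$ for $k\ge-1$. Let $\psi$ be a smooth function that vanishes outside $[-\frac13,\frac13]$ and has $\psi(0)=1$. Define

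$$f(s,t):=e^{-s}-t+4^s\max\{t,0\}^2,$$

$$h(s,t):=\sum_{k\ge0}\psi(s-k)\,(t-t_k)\,\big(s-k+(t-t_{k-1})^2\big).$$

Both functions are continuously differentiable on $\mathbb R^2$. Their gradients are bounded and Lipschitz on the closed convex set $W:=[0,\infty)\times[-1,0]$.

Take $H_i=I$, $\sigma_i=1$, $\beta_i=2$, $\alpha_0=\gamma_1=1$, $\gamma_2=\frac14$ and $\mu_1=\mu_2=\frac12$. We claim that the points

$$x_{2k}:=(k,t_k)\quad(k\ge0),\qquad x_{2k-1}:=(k,t_{k-1})\quad(k\ge1),$$

which all lie in $W$, form a run of the algorithm.

Each of these points is feasible, so $\Delta_i=0$ and $r_i=0$. Also,

$$\nabla h(x_{2k})=(0,4^{-k}),\qquad\nabla h(x_{2k-1})=(-2^{-k},0).$$

At both points $-\nabla f=(e^{-k},1)$. Projecting this vector onto the null space of $h'$ gives

$$d_{2k}=(e^{-k},0),\qquad d_{2k-1}=(0,1),$$

and the bound $\|d\|\le2$ is inactive. Thus $a_i^{\mathrm T}d_i=0$, the penalty parameter stays equal to $1$, and $\pi_i=\|d_i\|^2$.

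It remains to check step (4). The step $\lambda_{2k}=e^k\ge\gamma_1$ leads to $x_{2k+1}$. It lowers $P_1$ by $(1-e^{-1})e^{-k}$, which exceeds $\frac12\lambda_{2k}\pi_{2k}=\frac12e^{-k}$.

The step $\lambda_{2k-1}=2^{-k}$ leads to $x_{2k}$ and lowers $P_1$ by exactly $\lambda_{2k-1}\pi_{2k-1}$. The trial step $\bar\lambda_{2k-1}=4\cdot2^{-k}$ leads to $(k,2^{1-k})$, which lies outside $W$. It raises $P_1$ by at least $4-2^{2-k}>0$, so (3.3) holds.

The run is infinite, and $P_{\bar\alpha}(x_i)=f(x_i)>0$ for all $i$ and $\bar\alpha$. Nevertheless, $\|d_i\|=\|\nabla_xL(x_i,u_i,v_i)\|=1$ for every odd $i$. □

These two limits are the only assertions of [3, Theorem 6.1] that can fail under its printed hypotheses, and they still hold along a subsequence. The last part of the following proof adapts an argument familiar from trust region methods, due to Thomas [12].

**Proposition 6.1.** *Let $\nabla f$ and $c'$ be bounded on $\{x_i\}$ and uniformly continuous on $\overline{\operatorname{co}}\{x_i\}$. Suppose that $\sup_i\alpha_i<\infty$ and that neither (a) nor (b) of Theorem 5.1 holds. Then $\Delta_i\to0$. Moreover, $d_i\to0$ and $\nabla_xL(x_i,u_i,v_i)\to0$ along some subsequence, and along every subsequence on which $x_i$ is bounded.*

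**Proof.** As in the proof of Theorem 5.1, the run is infinite, Lemma 5.1 applies, and $\nabla_xL(x_i,u_i,v_i)\to0$ along any subsequence on which $d_i\to0$. This settles the case of bounded subsequences.

If $\liminf_i\|d_i\|>0$, then $\sum_i\lambda_i\|d_i\|^2<\infty$ implies $\sum_i\|x_{i+1}-x_i\|<\infty$. The iterates are then bounded, so $d_i\to0$, a contradiction. Hence $d_i\to0$ along some subsequence.

Now suppose that $|\Delta_j|\ge\varepsilon>0$ for infinitely many $j$. Let $M>0$ bound $\|c'(x_i)\|$, and put $\tau:=\sigma_l/\sigma_r$. The hypotheses on $c'$ and the mean value inequality provide a $\delta>0$ such that, for all $i$ and $j$,

$$|\ell(x_i,w)-\ell(x_j,w)|\le\varepsilon/4\quad\text{if }\|x_i-x_j\|\le\delta\text{ and }w\in\sigma_rB .$$

Thus, if $|\Delta_j|\ge\varepsilon$ and $\|x_i-x_j\|\le\delta$, then $|\Delta(x_i,\sigma_j)|\ge\varepsilon/2$. Scaling a minimizer by $\tau$ and using convexity gives $|\Delta_i|\ge\tau\varepsilon/2$. By (2.3), $\|d_i\|\ge\eta:=\tau\varepsilon/(2M)$, and hence

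$$\|x_{i+1}-x_i\|\le\lambda_i\|d_i\|^2/\eta .$$

Choose $j$ with $|\Delta_j|\ge\varepsilon$ and $\sum_{i\ge j}\lambda_i\|d_i\|^2\le\eta\delta$. By induction, $\|x_i-x_j\|\le\delta$ and $\|d_i\|\ge\eta$ for all $i\ge j$. This contradicts the bounded case. □
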